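# Multiscale jump filters and realized volatility under clustered jumps

Claude

*Autonomous unpublished manuscript*

*Summary.* We determine how the accuracy of estimation of the integrated volatility depends on the positions of the jumps when their sizes are arbitrary. The relevant quantity is a Hausdorff-type content of dimension $1/2$ of the set of contaminated increments. We propose a multiscale Winsorized realized volatility whose error is bounded pathwise by this content. It is asymptotically mixed normal with the variance of the jump-free case, even under Neyman–Scott clusters that contaminate almost $n^{3/4}$ of the $n$ increments. For every class of jump configurations that is closed under deleting jumps and moving them closer together, the content gives the minimax rate up to a logarithmic factor. For at most $n^{1/2-\eta}$ clusters of any lengths, we obtain the exact minimax rate and a necessary and sufficient condition for efficient estimation.

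## 1 Introduction

On a filtered probability space $(\Omega,\mathcal F,(\mathcal F_t),P)$, consider a process
$$X_t=X_0+\int_0^tb_s\,ds+\int_0^t\sigma_s\,dw_s+J_t\qquad(t\in[0,1]),\tag{1.1}$$
where $w$ is a Wiener process, $b$ and $\sigma$ are càdlàg adapted processes, and $J$ is the jump part. The problem is to estimate
$$\Theta=\int_0^1\sigma_t^2\,dt$$
from $(X_{t_j})_{j=0,\dots,n}$, $t_j=j/n$. Let $I_n=\{1,\dots,n\}$, $\Delta_jX=X_{t_j}-X_{t_{j-1}}$ and
$$E_n=\{j\in I_n;\ \Delta_jJ\ne0\}.$$
The process $J$ may depend on $n$ and may be endogenous. Nothing is assumed about the sizes of its jumps.

The standard remedies for jumps are thresholding (Mancini [19], Boniece et al. [6]) and statistics of a few adjacent increments (Barndorff-Nielsen and Shephard [5], Christensen et al. [9], Andersen et al. [1, 2]). Inatsugu and Yoshida [14, 15] introduced global filters, which trim or Winsorize the increments according to their ranks. In [15] they allowed a high intensity of jumps, $|E_n|=O(n^\xi)$, and proved rates of convergence and asymptotic mixed normality for $\xi<1/2$. Their simulations also show that Neyman–Scott clusters bias the estimators made of adjacent increments. Andersen et al. [3] treated a related phenomenon, short episodes of persistent returns, by differencing.

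Lower bounds were obtained by Jacod and Reiss [17] and recently improved by Liu [18]. They concern classes defined by the sizes and the intensity of the jumps. To our knowledge, no minimax theory takes account of how the jumps are arranged in time.

In this paper, we show that the arrangement changes the polynomial order of the risk, and that clustering makes the problem easier. Suppose that $\sigma^2$ is Hölder continuous of order $H$. Suppose that $E_n$ is covered by $m$ intervals of $\ell_1,\dots,\ell_m$ indices, at unknown positions. For $H\le1/2$ and $m\le n^{1/2-\eta}$, we prove that the minimax rate is exactly
$$\frac1{\sqrt n}+\frac{\sqrt{\log n}}n\sum_{i=1}^m\sqrt{\ell_i}+\Big(\frac1n\sum_{i=1}^m\ell_i\Big)^{1+H}.\tag{1.2}$$
Thus a short cluster of $\ell$ contaminated increments does about as much harm as $\sqrt\ell$ isolated jumps.

Minimizing such an expression over the coverings of a set $E$ defines its content $\mathcal C_n(E)$. We construct one estimator, using no information about the jumps, that differs from the jump-free realized volatility by $O(\mathcal C_n(E_n))$. Conversely, for *every* set $E$, no estimator improves on $\mathcal C_n(E)\wedge1$ by more than a logarithmic factor over the configurations that are at least as clustered as $E$.

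The closest earlier result is from another field. Qiao and Valiant [20] showed that the optimal error is $\epsilon/\sqrt\ell$ when i.i.d. data come in known batches of size $\ell$ and a fraction $\epsilon$ of the batches is corrupted. The square roots in (1.2) have the same origin. Here no batches are given, clusters of all scales may coexist, and the parameter is a stochastic process with leverage.

Section 2 defines the filter and the content, and Section 3 proves two filtering lemmas. Section 4 gives the rate of convergence and asymptotic mixed normality, and treats volatility jumps and Neyman–Scott clusters. Section 5 establishes the lower bound for arbitrary configurations. Section 6 proves (1.2) and the criterion for efficiency.

We end with some comments on the methods. Iterated medians appear in Rousseeuw and Bassett [21] and Donoho and Yu [10]. Our filter enlarges the blocks that it averages while shrinking the windows in which it ranks them. Its analysis is deterministic, so the anticipative nature of ranks causes no difficulty.

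The general lower bound uses Burke's theorem on queues [7, 13] to couple two i.i.d. sequences, as Ferrari and Martin [11] did for particle systems. Jumps that imitate Gaussian variance by reacting to the price also occur in [18], without clustering. The exact lower bound replaces a hidden cluster by its conditional expected variance, in the spirit of Gyöngy's mimicking theorem [12].

## 2 Realized volatility with a multiscale jump filter

Fix $H\in(0,1]$ and write $L=\log n$. We always take $n$ sufficiently large. The letters $C$ and $c$ denote positive absolute constants unless otherwise stated. An interval is a set of consecutive integers, and its length $|\cdot|$ is its cardinality. We assume the following condition.

**[C]** The variable
$$\mathsf A=\max\Big\{\sup_tb_t^2,\ \sup_t\sigma_t^2,\ \sup_{s<t}\frac{|\sigma_t^2-\sigma_s^2|}{(t-s)^H}\Big\}$$
is finite a.s.

Leverage, rough volatility and vanishing volatility are allowed. If $\sigma$ is continuous, Condition [G1] of [15] implies [C] for every $H<1/2$ by Kolmogorov's criterion. Jumps of $\sigma$ are considered in Section 4.3.

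### 2.1 The filter

For $2^d\le n$, let $\mathcal P_d$ be the partition of $I_n$ into the intervals
$$\{j;\ (i-1)n2^{-d}<j\le in2^{-d}\}\qquad(i=1,\dots,2^d).$$
These partitions are nested, and the members of $\mathcal P_d$ have lengths between $n2^{-d-1}$ and $n2^{-d+1}$. Put
$$d_0=\lfloor\log_2(n/L)\rfloor,\qquad e_r=\lceil r/(2H)\rceil,\qquad\rho_r=2^{-r/2},$$
and let $R$ be the largest $r\ge0$ with $e_r\le d_0-r$.

For $r\le R$, we call the members of $\mathcal P_{d_0-r}$ the **$r$-blocks**, and those of $\mathcal P_{e_r}$ the **$r$-windows**. As $r$ increases, the blocks merge and the windows split. Every window is a union of $R$-blocks. An $r$-block $B$ and an $r$-window $W$ satisfy
$$2^{r-1}L\le|B|\le2^{r+2}L,\qquad(|W|/n)^H\le2\rho_r.\tag{2.1}$$
So $\rho_r$ bounds, in order of magnitude, both the sampling error of a block mean and the variation of $\sigma^2$ in a window.

Let $\mathsf M_r$ be the operator on $\mathbb R^{I_n}$ that replaces each coordinate by the mean over its $r$-block. Let $Y_j=n(\Delta_jX)^2$. Given $\lambda>0$, set
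$$y^0=(\mathsf M_0Y)\wedge\lambda,$$
and repeat the following steps for $r=1,\dots,R$.

1. Put $x^r=\mathsf M_ry^{r-1}$.
2. For each $r$-window $W$, let $\mu_W$ be the lower median of $(x^r_j)_{j\in W}$.
3. For $j\in W$, let $y_j^r$ be the point of $[\mu_W-2\lambda\rho_r,\ \mu_W+2\lambda\rho_r]$ nearest to $x_j^r$.

The **multiscale Winsorized realized volatility** (MWRV) is
$$\mathbb U_n=\frac1n\sum_{j\in I_n}y_j^R.$$
It can be computed in $O(n)$ operations.

### 2.2 Content of a configuration of jumps

Let $\varphi(\ell)=\max\{L,\sqrt{L\ell}\}$. This function is nondecreasing and subadditive. For a finite, possibly empty, sequence $\boldsymbol\ell=(\ell_1,\dots,\ell_m)$ of positive integers, put
$$\mathsf c_n(\boldsymbol\ell)=\frac1n\sum_i\varphi(\ell_i)+\Big(\frac1n\sum_i\ell_i\Big)^{1+H}.$$
Let $\mathfrak E(\boldsymbol\ell)$ be the class of subsets of $I_n$ that can be covered by $m$ intervals of lengths $\ell_1,\dots,\ell_m$. The **content** of $E\subset I_n$ is
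$$\mathcal C_n(E)=\min\{\mathsf c_n(\boldsymbol\ell);\ E\in\mathfrak E(\boldsymbol\ell)\}.$$

For scattered clusters we use a finer quantity. For $G\subset I_n$, let $D(G)$ be the largest value of $|W|/n$ over the intervals $W\subset I_n$ with $|W\cap G|\ge|W|/4$, and let $D(\emptyset)=0$. For a family $\mathcal G=(G_1,\dots,G_m)$ of intervals of $I_n$ with union $G$, put
$$\mathsf r_n(\mathcal G)=\frac1n\sum_i\varphi(|G_i|)+\frac{|G|}nD(G)^H.$$
Since $D(G)\le4|G|/n$, we have
$$\mathsf r_n(\mathcal G)\le4\,\mathsf c_n(|G_1|,\dots,|G_m|).\tag{2.2}$$

## 3 Multiscale filtering lemmas

Let
$$\widetilde X=X-J,\qquad\widetilde Y_j=n(\Delta_j\widetilde X)^2,\qquad\widetilde y^r=\mathsf M_r\widetilde Y.$$
The jump-free realized volatility is
$$\widetilde{\mathbf V}_n=\sum_j(\Delta_j\widetilde X)^2=\frac1n\sum_j\widetilde y_j^R.$$
We say that $\widetilde Y$ is **$\lambda$-regular** if $\widetilde y^0\le\lambda$ and, for $1\le r\le R$, the oscillation of $\widetilde y^r$ on every $r$-window is at most $\lambda\rho_r$. This property persists when $\lambda$ is increased.

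We use Bernstein's inequality in the following form. If $\zeta_1,\dots,\zeta_d$ are martingale differences and the conditional mean of each $\exp(|\zeta_j|/K)$ given the past is at most $2$, then
$$P\Big[\Big|\sum_j\zeta_j\Big|>CK(\sqrt{dx}+x)\Big]\le2e^{-x}\qquad(x>0).\tag{3.1}$$

**Lemma 3.1.** *There is an absolute constant $C_0$ such that, for every $A>0$,*
$$P\big[\mathsf A\le A\text{ and }\widetilde Y\text{ is not }C_0A\text{-regular}\big]\le n^{-2}.$$

*Proof.* By scaling, let $A=1$. Truncating $b$ and $\sigma$ at $\pm1$ does not change $\widetilde X$ on $\{\mathsf A\le1\}$, so we may assume $|b|,|\sigma|\le1$. Put
$$Z_j=\sqrt n\int_{t_{j-1}}^{t_j}\sigma_t\,dw_t,\qquad v_j=n\int_{t_{j-1}}^{t_j}\sigma_t^2\,dt\in[0,1].$$
The variables $Z_j^2-v_j$ are martingale differences, and $P[|Z_j|>x\,|\,\mathcal F_{t_{j-1}}]\le2e^{-x^2/2}$. There are at most $2n$ blocks. By (3.1) with $x=4L$ and (2.1), outside an event of probability $n^{-2}$ we have $|\mathsf M_r(Z^2-v)|\le C\rho_r$ for all $r\le R$.

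Moreover, $|\widetilde Y_j-Z_j^2|\le n^{-1/2}(Z_j^2+2)$ and $n^{-1/2}\le\rho_r$. Hence, outside the same event,
$$|\widetilde y^r-\mathsf M_rv|\le C\rho_r\qquad(0\le r\le R).\tag{3.2}$$
On $\{\mathsf A\le1\}$, the oscillation of $v$ on an $r$-window is at most $2\rho_r$ by (2.1). The lemma follows. ∎

The next lemma involves no probability.

**Lemma 3.2.** *Suppose that $\widetilde Y$ is $\lambda$-regular. Then, for every $Y\in[0,\infty)^{I_n}$ and every family $\mathcal G$ of intervals with union $G$,*
$$\frac1n\sum_{j\in I_n}|y_j^R-\widetilde y_j^R|\le C\Big\{\lambda\,\mathsf r_n(\mathcal G)+\frac1n\sum_{j\notin G}\big(|Y_j-\widetilde Y_j|\wedge\lambda L\big)\Big\}.\tag{3.3}$$

*Proof.* By scaling, let $\lambda=1$. Write $D=D(G)$, and $f(S)=\sum_{j\in S}f_j$ for a vector $f$ and a set $S$. Since $e_r\le r/(2H)+1$, for every $r\ge0$,
$$2^{-e_r-1}\le D\quad\Longrightarrow\quad\rho_r\le4D^H.\tag{3.4}$$
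Let $\varepsilon^r=|x^r-\widetilde y^r|$ and $\delta^r=|y^r-\widetilde y^r|$ be the errors before and after the $r$-th Winsorization. As $\widetilde y^r=\mathsf M_r\widetilde y^{r-1}$,
$$\varepsilon^r(B)\le\delta^{r-1}(B)\quad\text{for every $r$-block }B,\ r\ge1.\tag{3.5}$$

(I) For $r\ge1$, call an $r$-window *spoiled* if $\varepsilon_j^r>\rho_r$ for at least half of its indices. Call an $r$-window *sound* if no $s$-window containing it, $1\le s\le r$, is spoiled. In particular, the $0$-window is sound.

Let $W$ be a sound $r$-window, $r\ge1$. More than half of the values $x_j^r$, $j\in W$, lie within $\rho_r$ of the convex hull of $(\widetilde y_j^r)_{j\in W}$, and hence so does $\mu_W$. This hull has length at most $\rho_r$. It is therefore contained in $[\mu_W-2\rho_r,\mu_W+2\rho_r]$, and
$$\delta^r\le\varepsilon^r\wedge4\rho_r\quad\text{on }W.\tag{3.6}$$
Every later operation on $W$ either averages values within $W$ or moves a value towards another value from $W$. So all later values of $y$ and $\widetilde y$ on $W$ stay in the same interval, and
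$$\delta^R\le4\rho_r\quad\text{on }W.\tag{3.7}$$
For $r=0$, all values lie in $[0,1]$, so $\delta^0\le4\rho_0$ and (3.7) hold as well.

(II) Call a block *buried* if it is contained in one of the $G_i$. Call a block *charged* if it is of one of the following types:

- (a) a $0$-block that meets $G$ and is not buried;
- (b) a buried $r$-block, $r<R$, whose parent $(r+1)$-block is not buried;
- (c) a buried $R$-block.

Define
$$a_j=1_{\{j\notin G\}}\big(|Y_j-\widetilde Y_j|\wedge4L\big)+\sum_{r=0}^R4\rho_r\,1_{\{\text{the $r$-block of $j$ is charged}\}}.$$

Each $G_i$ produces at most two blocks of type (a). They contribute at most $CL$ to $a(I_n)$.

For each $r$, it produces at most two blocks of type (b), and none unless $2^{r-1}L\le|G_i|$. By (2.1), they contribute at most
$$C\sum_{r:\,2^{r-1}L\le|G_i|}2^{r/2}L\le C\sqrt{L|G_i|}.$$

If a block of type (c) exists, then $D\ge2^{-(d_0-R)-1}\ge2^{-e_{R+1}-1}$ by the maximality of $R$. Then (3.4) gives $\rho_R\le6D^H$, so these blocks contribute at most $24|G|D^H$. Consequently,
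$$a(I_n)\le Cn\,\mathsf r_n(\mathcal G)+4\sum_{j\notin G}\big(|Y_j-\widetilde Y_j|\wedge L\big).\tag{3.8}$$

(III) We prove the following two statements for $r$-blocks $B$ by induction on $r$.

- (A) If $r\ge1$ and $B$ is not buried and lies in a sound $(r-1)$-window, then $\varepsilon^r(B)\le a(B)$.
- (B) If $B$ lies in a sound $r$-window and is charged or not buried, then $\delta^r(B)\le a(B)$.

For a charged block, (B) follows from $\delta^r\le4\rho_r$. A $0$-block that is neither charged nor buried is disjoint from $G$. Since $\widetilde y^0\le1$ and $|B|\le4L$, it satisfies
$$\delta^0(B)\le|B|\wedge\sum_{j\in B}|Y_j-\widetilde Y_j|\le a(B).$$

Now let $r\ge1$ and let $B$ be not buried. Each of its two $(r-1)$-blocks is either not buried or of type (b). Thus (A) follows from (3.5) and (B) at level $r-1$. Then (B) at level $r$ follows from (3.6).

(IV) Follow the windows containing a given index, and stop at the first spoiled one, or at level $R$ if there is none. This partitions $I_n$ into windows of two kinds.

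A window $W$ of the first kind is a sound $R$-window. Every $R$-block is charged or not buried, so (B) gives $\delta^R(W)\le a(W)$.

A window $W$ of the second kind is a spoiled $r$-window inside a sound $(r-1)$-window. By (3.7), $\delta^R(W)\le6\rho_r|W|$. There are two cases.

- If $|W\cap G|<|W|/4$, then at least $|W|/4$ indices of $W\setminus G$ have $\varepsilon_j^r>\rho_r$. Their blocks are not buried, so (A) gives $\rho_r|W|\le4a(W)$.
- Otherwise $2^{-e_r-1}\le|W|/n\le D$, and (3.4) gives $\rho_r|W|\le16D^H|W\cap G|$.

Summing over the partition, we obtain $\delta^R(I_n)\le24a(I_n)+96|G|D^H$. With (3.8), this proves (3.3). ∎

## 4 Rate of convergence and asymptotic mixed normality in high intensity of jumps

Let $\mathsf e_n$ be the minimum over $\mathcal G$ of the expression in braces in (3.3). Since $Y_j=\widetilde Y_j$ outside $E_n$, (2.2) gives
$$\mathsf e_n\le4\lambda\,\mathcal C_n(E_n).\tag{4.1}$$

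### 4.1 Rate of convergence of the MWRV

**Theorem 4.1.** *Suppose that $\mathsf A\le A$ a.s. for a constant $A$. There is an event of probability at least $1-n^{-2}$, determined by $\widetilde X$, on which*
$$|\mathbb U_n-\widetilde{\mathbf V}_n|\le C\,\mathsf e_n\le4C\lambda\,\mathcal C_n(E_n)$$
*simultaneously for all $J$ and all $\lambda\ge C_0A$. For $\lambda=C_0A$,*
$$\mathbb E|\mathbb U_n-\widetilde{\mathbf V}_n|\le CA\big\{n^{-1}+\mathbb E[\mathcal C_n(E_n)\wedge1]\big\},\tag{4.2}$$
$$\mathbb E|\mathbb U_n-\Theta|\le CA\big\{n^{-1/2}+\mathbb E[\mathcal C_n(E_n)\wedge1]\big\}.\tag{4.3}$$

*Proof.* The first assertion follows from Lemmas 3.1 and 3.2 and (4.1). We always have $0\le\mathbb U_n\le\lambda$. On the regular event, $0\le\widetilde{\mathbf V}_n\le\lambda$. On its complement, use $\|\widetilde{\mathbf V}_n\|_2\le CA$ and the Cauchy–Schwarz inequality. This gives (4.2).

The decomposition in the proof of Lemma 3.1 and orthogonality give $\mathbb E|\widetilde{\mathbf V}_n-\Theta|\le CAn^{-1/2}$. Hence (4.3) holds. ∎

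### 4.2 Asymptotic mixed normality

No bound on $\mathsf A$ need be known if $\lambda=\lambda_n$ diverges slowly. It may depend on the data in any way. Let
$$\Gamma=2\int_0^1\sigma_t^4\,dt,\qquad\widehat\Gamma_n=\frac2n\sum_j(y_j^R)^2.$$
Let $\zeta$ be a standard normal variable independent of $\mathcal F$, and denote stable convergence by $\to^{d_s}$.

**Theorem 4.2.** *Suppose that $b$ and $\sigma$ do not depend on $n$ and satisfy* [C]. *Suppose that $\lambda_n\to\infty$ and $\sqrt n\,\mathsf e_n\to0$ in probability. The latter holds if $\sqrt n\,\lambda_n\mathcal C_n(E_n)\to0$ in probability. Then*
$$\sqrt n\,(\mathbb U_n-\Theta)\to^{d_s}\Gamma^{1/2}\zeta.\tag{4.4}$$
*If also $\lambda_n=O_P(\sqrt n)$, then $\widehat\Gamma_n\to\Gamma$ in probability.*

*Proof.* Lemma 3.1, with $A$ arbitrarily large, shows that $\widetilde Y$ is $\lambda_n$-regular with probability tending to one. By Lemma 3.2, $\sqrt n(\mathbb U_n-\widetilde{\mathbf V}_n)\to0$ in probability. The convergence (4.4) holds for $\widetilde{\mathbf V}_n$ whenever $\int_0^1(b_t^2+\sigma_t^4)dt<\infty$ a.s. (Jacod and Protter [16, Theorem 5.4.2]).

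On the regular event, $\widehat\Gamma_n$ differs from $2n^{-1}\sum_j(\widetilde y_j^R)^2$ by at most $C\lambda_n\mathsf e_n$. Finally, $\max_j|\widetilde y_j^R-\sigma_{t_j}^2|=O_P(\rho_R)$ by (2.1) and (3.2), and $R\to\infty$. ∎

**Remark 4.3.** A background of infinitely many jumps may be added. Let $J=J'+J''$, where $\Delta_jJ'=0$ outside $G$. Let $J''$ be the sum of its jumps, with $S=\sum_t|\Delta J''_t|^\beta<\infty$ for some $\beta\in(0,1)$. Regularity implies $\widetilde Y_j\le4\lambda L$. So, for $j\notin G$ and $x=\sqrt n|\Delta_jJ''|$,
$$|Y_j-\widetilde Y_j|\wedge\lambda L\le(4\sqrt{\lambda L}\,x+x^2)\wedge\lambda L\le5(\lambda L)^{1-\beta/2}x^\beta.$$
The last term in the braces of (3.3) is then at most $5S(\lambda L/n)^{1-\beta/2}$. This is $o(n^{-1/2})$ for $\lambda=L$.

### 4.3 Volatility with jumps

Suppose that $\sigma$ has $N^\sigma<\infty$ jumps. Let **[C′]** be Condition [C] with the last supremum restricted to pairs for which $\sigma$ has no jump in $(s,t]$.

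Choose $\kappa_n=2^{-e}$ with an integer $0\le e\le d_0$, and define the filter with
$$e_r=\max\{e,\lceil r/(2H)\rceil\}.$$
Denote the resulting estimator by $\mathbb U'_n$. Define $\mathsf e'_n$ like $\mathsf e_n$, using only the families with $D(G)<\kappa_n/2$.

**Theorem 4.4.** *Suppose that $b$ and $\sigma$ do not depend on $n$ and satisfy* [C′]. *If $\lambda_n\to\infty$ and $\sqrt n(\mathsf e'_n+\lambda_n\kappa_n)\to0$ in probability, then (4.4) holds for $\mathbb U'_n$.*

*Proof.* Call a $0$-window exceptional if $\sigma$ jumps during it. The estimate (3.2) does not use continuity of $\sigma$. So, with probability tending to one, $\widetilde y^0\le\lambda_n$ everywhere and the oscillation bounds hold outside the exceptional windows. Those windows contribute at most $2\lambda_n\kappa_nN^\sigma$ to $|\mathbb U'_n-\widetilde{\mathbf V}_n|$.

The proof of Lemma 3.2 applies to the union of the other $0$-windows, since the filter treats each $0$-window separately. The implication (3.4) remains true because $2^{-e_r-1}\le D<\kappa_n/2$ forces $e_r>e$. Thus
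$$|\mathbb U'_n-\widetilde{\mathbf V}_n|\le C\mathsf e'_n+2\lambda_n\kappa_nN^\sigma,$$
and we conclude as in Theorem 4.2. ∎

### 4.4 Neyman–Scott clusters

We take the model simulated in [15, Section 7.2] and let its parameters diverge. Centers form a Poisson process on $[0,1]$ with intensity $n^{\xi_1}$. Each center has a Poisson number of children with mean $n^{\xi_3}$. The children lie at independent exponential distances from it, with mean $n^{\xi_2-1}$. At the children in $[0,1]$, $J$ has jumps of arbitrary sizes.

**Theorem 4.5.** *Suppose that $b$ and $\sigma$ do not depend on $n$ and satisfy* [C]. *Let $\xi_1,\xi_2,\xi_3\ge0$, $\xi_1+\xi_2<1$, $\lambda_n=L$ and*
$$\xi_*=\xi_1+\min\big\{\xi_3,\ \max\{\xi_2/2,\ \xi_2-H(1-\xi_2)\}\big\}.$$
*Then $\mathbb U_n-\widetilde{\mathbf V}_n=O_P(L^4n^{\xi_*-1})$. In particular, (4.4) holds if $\xi_*<1/2$.*

*Proof.* There are $O_P(n^{\xi_1+\xi_3})$ children, so the empty family gives $\mathsf e_n=O_P(L^2n^{\xi_1+\xi_3-1})$.

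The expected number of children farther than $(\xi_1+\xi_3+1)Ln^{\xi_2-1}$ from their centers is $n^{-1}$. With probability tending to one, $E_n$ is therefore covered by $O_P(n^{\xi_1})$ intervals $G_i$ around the centers. Their lengths are at most a deterministic integer $\ell\asymp Ln^{\xi_2}$.

Fix an integer $K$ with $\xi_1+(K-1)(\xi_1+\xi_2-1)<0$. The expected number of $K$-tuples of centers with mutual distances at most $10K\ell/n$ tends to zero. If there is no such tuple, every interval of length $8K\ell$ contains fewer than $K\ell$ points of $G$. Every longer interval then has density less than $1/4$, so $D(G)\le8K\ell/n$. Consequently,
$$\mathsf e_n=O_P\Big(Ln^{\xi_1}\big\{\varphi(\ell)/n+(\ell/n)^{1+H}\big\}\Big).$$
Take the better of the two bounds and apply Lemmas 3.1 and 3.2. ∎

For $\xi_2=\xi_3=2H/(1+2H)$, the limit (4.4) holds with $|E_n|$ of order $n^{\xi}$, $\xi=\xi_1+\xi_2$, as long as
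$$\xi<\frac{1+4H}{2+4H}.$$
This bound exceeds $1/2$ for every $H>0$ and tends to $3/4$ as $H\uparrow1/2$. When $\xi_2<1/2$, Theorem 4.4 with $\kappa_n\asymp n^{-1/2}L^{-2}$ gives the same limit in the presence of volatility jumps.

## 5 Minimax rate for arbitrary configurations of jumps

Write $E'\preceq E$ if $E'=\{i'_1<\dots<i'_k\}\subset I_n$ and there are points $i_1<\dots<i_k$ of $E$ such that
$$i'_{s+1}-i'_s\le i_{s+1}-i_s\qquad(1\le s<k).$$
That is, $E'$ arises from $E$ by deleting points, shortening gaps and translating. We call a nonempty class $\mathfrak E$ of subsets of $I_n$ **contractive** if $E'\preceq E\in\mathfrak E$ implies $E'\in\mathfrak E$. Put
$$\mathcal C_n(\mathfrak E)=\max_{E\in\mathfrak E}\mathcal C_n(E).$$

The classes $\mathfrak E(\boldsymbol\ell)$, which include $\{E;|E|\le k\}$, are contractive, and so are their unions and intersections. For any single set $E$, the class $\{E';E'\preceq E\}$ is contractive and has content $\mathcal C_n(E)$.

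Let $\mathcal M_n(A,\mathfrak E)$ be the set of models (1.1) in which $\mathsf A\le A$, $J$ is an adapted step process with finitely many jumps, and $E_n\in\mathfrak E$ a.s. The minimax risk is
$$\mathcal R_n(A,\mathfrak E)=\inf_{T_n}\sup_{\mathcal M_n(A,\mathfrak E)}\mathbb E|T_n-\Theta|,$$
where $T_n$ ranges over all measurable functions of the data. By scaling, it is proportional to $A$. In the constructions below we therefore take $A=2$, $X_0=0$ and $b=0$. We denote the $N(0,v)$ density by $\phi_v$.

**Lemma 5.1.** *Suppose that the laws of the data under two models are within $1/4$ in total variation. Suppose that $\Theta=1$ in the first model, and that $\Theta\ge1+\Delta$ with probability at least $3/4$ in the second. Then every estimator has risk at least $\Delta/8$ in one of them.*

*Proof.* Consider the event $\{T_n\ge1+\Delta/2\}$ in the first model and the event $\{T_n<1+\Delta/2,\ \Theta\ge1+\Delta\}$ in the second. Their probabilities add up to at least $1/2$. ∎

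Applied to $J=0$ and $\sigma^2\in\{1,1+n^{-1/2}/2\}$, this lemma and Pinsker's inequality give
$$\mathcal R_n(2,\mathfrak E)\ge cn^{-1/2}.\tag{5.1}$$

We will also use the following jump-free model. Let $\chi(x)=\max\{0,\min(x,1-x)\}$. For $\tau\in(0,1]$ and $0<\theta\le\tau^H$, put
$$\sigma_t^2=1+\theta\chi(t/\tau).\tag{5.2}$$
Then $\mathsf A\le2$ and $\Theta=1+\theta\tau/4$.

### 5.1 Coupling and embedding lemmas

The first lemma changes the law of every term of a sequence, without anticipation, by altering only a strongly clustered set of terms.

**Lemma 5.2.** *Let $Z_1,\dots,Z_N$ be i.i.d. with law $Q$. Let $\delta\in(0,1)$, and let $\psi_1,\dots,\psi_N$ be functions with $|\psi_j|\le\delta$ and $\int\psi_jdQ=0$. There are variables $Z'_j$ with the following properties.*

*(i) $Z'_j$ is a function of $Z_1,\dots,Z_j$ and of auxiliary variables independent of $(Z_i)_{i\le N}$.*

*(ii) The $Z'_j$ are independent, with laws $(1+\psi_j)Q$.*

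*(iii) The set $E^*=\{j;Z'_j\ne Z_j\}$ satisfies $P[E^*\cap B\ne\emptyset]\le4\delta\sqrt{|B|}$ for every interval $B$.*

*Proof.* Using independent uniform variables, draw $\mathsf s_j\in\{0,1\}$ with
$$P[\mathsf s_j=1\,|\,Z_j]=\tfrac12\big(1-\psi_j(Z_j)/\delta\big).$$
The $\mathsf s_j$ are independent fair bits. Given $\mathsf s_j=1$, the law of $Z_j$ is $Q_j^1=(1-\psi_j/\delta)Q$. Given $\mathsf s_j=0$, it is $Q_j^0=(1+\psi_j/\delta)Q$.

We use the $\mathsf s_j$ as the services of a queue. Let $p=(1-\delta)/2$ and $\varrho=p/(1-p)$. Take independent Bernoulli$(p)$ arrivals $\mathsf a_j$ and an independent initial length with $P[\mathsf q_0=k]=(1-\varrho)\varrho^k$, $k\ge0$. Define
$$\mathsf d_j=\mathsf s_j1_{\{\mathsf q_{j-1}+\mathsf a_j\ge1\}},\qquad\mathsf q_j=\mathsf q_{j-1}+\mathsf a_j-\mathsf d_j.$$

We verify Burke's theorem in this case. Suppose that $\mathsf q_{j-1}$ has the law of $\mathsf q_0$. Then $\mathsf q_{j-1}+\mathsf a_j$ has mass $(1-p)(1-\varrho)$ at $0$ and mass $2p(1-\varrho)\varrho^{k-1}$ at each $k\ge1$. Hence, for $k\ge0$,
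$$P[\mathsf q_j=k,\mathsf d_j=1]=p(1-\varrho)\varrho^k,\qquad P[\mathsf q_j=k,\mathsf d_j=0]=(1-p)(1-\varrho)\varrho^k.$$
By induction, $\mathsf d_1,\dots,\mathsf d_j,\mathsf q_j$ are independent, each $\mathsf d_i$ is Bernoulli$(p)$, and $\mathsf q_j$ has the law of $\mathsf q_0$.

Put $Z'_j=Z_j$ if $\mathsf d_j=\mathsf s_j$. Otherwise $\mathsf d_j=0$, and we let $Z'_j$ be a fresh variable with law $Q_j^0$. Given all the queue variables, the $Z'_j$ are independent with laws $Q_j^{\mathsf d_j}$. Since $pQ_j^1+(1-p)Q_j^0=(1+\psi_j)Q$, we have (i) and (ii).

For (iii), we may take $B=\{i+1,\dots,i+\ell\}\subset\{1,\dots,N\}$ with $\delta\sqrt\ell\le1$. At the first $j\in B$ with $\mathsf d_j\ne\mathsf s_j$, we have $\mathsf q_i+\sum_{k=i+1}^j(\mathsf a_k-\mathsf s_k)=-1$. So $E^*\cap B\ne\emptyset$ implies
$$\mathsf q_i<S:=\max_{i\le j\le i+\ell}\ \sum_{k=i+1}^j(\mathsf s_k-\mathsf a_k).$$
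The variable $\mathsf q_i$ is independent of $S$, and its atoms have mass at most $1-\varrho\le2\delta$. Doob's inequality gives $\mathbb ES\le\delta\ell/2+\sqrt{2\ell}$. The probability in (iii) is therefore at most $2\delta\,\mathbb ES\le4\delta\sqrt\ell$. ∎

The second lemma is an elementary relative of the results on Lipschitz images in Balka and Keleti [4].

**Lemma 5.3.** *Let $E'\subset I_n$ have $k\ge1$ points, with successive gaps $g_1,\dots,g_{k-1}$. If $\mathsf c_n(g_1,\dots,g_{k-1})<\mathcal C_n(E)$, then $E'\preceq E$.*

*Proof.* The set $E$ is nonempty because its content is positive. Put $i_1=\min E$ and
$$i_{s+1}=\min\{i\in E;\ i\ge i_s+g_s\}.$$
If the recursion stopped before $i_k$ was defined, the intervals $[i_s,i_s+g_s-1]$ constructed so far would cover $E$. This would give $\mathcal C_n(E)\le\mathsf c_n(g_1,\dots,g_{k-1})$, a contradiction. ∎

### 5.2 The minimax theorem

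**Theorem 5.4.** *There are absolute constants $c$, $C$ and $n_0$ such that, for all $n\ge n_0$, $H\in(0,1]$, $A>0$ and every contractive class $\mathfrak E$,*
$$cA\Big\{\frac1{\sqrt n}+\frac{\mathcal C_n(\mathfrak E)\wedge1}{(\log n)^{5/2}}\Big\}\le\mathcal R_n(A,\mathfrak E)\le CA\Big\{\frac1{\sqrt n}+\mathcal C_n(\mathfrak E)\wedge1\Big\}.$$
*The MWRV with $\lambda=C_0A$ attains the upper bound for all $\mathfrak E$ simultaneously.*

*Proof.* The upper bound is (4.3). For the lower bound, let $M=\mathcal C_n(\mathfrak E)\wedge1$. By (5.1), we may assume $M\ge n^{-1/2}$. Put
$$N=\lfloor n(M/2)^{1/(1+H)}\rfloor,\qquad\tau=N/n,\qquad\theta=a\tau^HL^{-5/2},$$
where $a\in(0,1)$ is an absolute constant to be chosen. Then $M/4\le\tau^{1+H}\le M/2$.

(I) The second model is (5.2). Its normalized increments $\sqrt n\Delta_jX$ are independent with densities $f_j\phi_1=\phi_{1+\theta_j}$. Here $0\le\theta_j\le\theta/2$, and $\theta_j=0$ for $j>N$.

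On $K=\{z;z^2\le8L\}$ we have $|\log f_j|\le2\theta L\le1$, and hence $|f_j-1|\le4\theta L$. Define
$$\psi_j=(f_j-1)1_K-\int_K(f_j-1)\phi_1,\qquad\delta=8\theta L.$$
Then $|\psi_j|\le\delta<1$, $\int\psi_j\phi_1=0$, and
$$\int|1+\psi_j-f_j|\phi_1\le2\int_{K^c}(f_j+1)\phi_1\le8n^{-2}.\tag{5.3}$$

(II) Apply Lemma 5.2 to $Z_j=\sqrt n\Delta_jw$, $j\le N$, and let $g_i$ be the gaps of $E^*$. The left endpoints of the gaps with $2^s\le g_i<2^{s+1}$ lie in distinct intervals of the form $(u2^s,(u+1)2^s]$, $u\in\mathbb Z$. For $2^s\le N$, at most $2N2^{-s}$ such intervals meet $[1,N]$. Property (iii) yields
$$\mathbb E\sum_i\varphi(g_i)\le\sum_{s:\,2^s\le N}\varphi(2^{s+1})\cdot2N2^{-s}\cdot4\delta2^{s/2}\le C\delta NL^{3/2}\le CanM.$$
For sufficiently small $a$, we have $\sum_i\varphi(g_i)<nM/2$ with probability at least $7/8$. Since $\sum_ig_i\le N$, on this event $\mathsf c_n((g_i))<M$. Lemma 5.3, applied with a member of $\mathfrak E$ of maximal content, then shows that $E^*\in\mathfrak E$. This conclusion is trivial when $E^*$ is empty.

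(III) In the first model, $\sigma=1$, and $J$ jumps at $t_j$, $j\le N$, by
$$n^{-1/2}(Z'_j-Z_j)\,1_{\{E^*\cap[1,j]\in\mathfrak E\}}.$$
We include the auxiliary variables in $\mathcal F_0$. Then $w$ remains a Wiener process and $J$ is adapted. As $\mathfrak E$ is closed under taking subsets, $E_n\in\mathfrak E$ surely.

On $\{E^*\in\mathfrak E\}$, the first $N$ normalized increments are the $Z'_j$. By (5.3), the laws of the data in the two models are within $1/8+4/n\le1/4$. Lemma 5.1 gives a risk of at least $\theta\tau/32\ge cML^{-5/2}$. ∎

**Remark 5.5.** If $k=\sum_i\ell_i\le n$, then
$$\mathcal C_n(\mathfrak E(\boldsymbol\ell))\wedge1\asymp\mathsf c_n(\boldsymbol\ell)\wedge1.$$
So Theorem 5.4 is explicit for any number of clusters.

Only the lower estimate needs proof. A single run of length $k$ has content at least $(k/n)^{1+H}$, so we may assume $k\le n/2$. Let $\Phi=\sum_i\varphi(\ell_i)$. If $\Phi>n/4$, discard clusters until $n/8\le\Phi\le n/4$. Place runs of lengths $\ell_i$ in $I_n$, each with its own two empty margins of length $\lfloor n\varphi(\ell_i)/(4\Phi)\rfloor$.

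In any covering, a run that shares an interval with another run has a whole margin covered. If such runs account for half of $\Phi$, the covering has total length at least $n/16$, and its cost is at least $16^{-2}$. Otherwise the remaining runs cost at least $\Phi/(2n)$, by subadditivity of $\varphi$.

**Remark 5.6.** The time order of the increments must be used. Every symmetric function of the increments has risk at least $cAk/n$ against a single cluster of length $k\le n$. This applies to the threshold estimator, and to the global estimators of [15] without local normalization.

The proof is the usual contamination argument (see Chen et al. [8]). Let $\theta=k/(8n)$, and let $f$ be the density proportional to $\phi_1\vee\phi_{1+\theta}$. For $v\in\{1,1+\theta\}$, we can write $f=(1-\theta)\phi_v+\theta h_v$ with a density $h_v$. Take $\sigma^2=v$ and an independent binomial$(n,\theta)$ variable $K$. Let jumps replace the first $K\wedge k$ normalized increments by independent draws from $h_v$.

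For both values of $v$, the law of the unordered sample is within $P[K>k]\le1/8$ of that of an i.i.d. sample from $f$. Now apply Lemma 5.1 to the unordered sample.

## 6 Exact rate and efficiency under exogenous clusters

The jumps constructed in Section 5 react to the Wiener process. In this section we remove the logarithmic gap, and we use only exogenous jumps. We assume the following condition on $H$ and $\boldsymbol\ell=\boldsymbol\ell^{(n)}$.

**[E]** $H\le1/2$, $k=\sum_{i=1}^m\ell_i\le n$, and $m\le n^{1/2-\eta}$ for a constant $\eta\in(0,1/2)$.

The last inequality is the condition $\xi<1/2$ of [15], now imposed on the number of clusters instead of the number of contaminated increments.

**Lemma 6.1.** *Under* [E], *there are a constant $c_\eta>0$ and, for each large $n$, two models in $\mathcal M_n(2,\mathfrak E(\boldsymbol\ell))$ with $b=0$ such that:*

*(i) in the first, $\sigma=1$ and $J$ is independent of $w$;*

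*(ii) in the second, $J=0$, and $\Theta\ge1+c_\eta\mathsf c_n(\boldsymbol\ell)-o(n^{-1/2})$ with probability tending to one;*

*(iii) the total variation distance between the laws of the data tends to zero.*

*All limits are uniform in $\boldsymbol\ell$.*

*Proof.* (I) *Reduction.* Let $m_s=\#\{i;2^s\le\ell_i<2^{s+1}\}$ and
$$\mathcal S=\{s;\ n^\eta\le2^s\le\sqrt{nL},\ m_s\ge L^2\},\qquad\Sigma=\frac1n\sum_{s\in\mathcal S}m_s\sqrt{2^sL}.$$
The clusters with $s\notin\mathcal S$ contribute to $n^{-1}\sum_i\varphi(\ell_i)$ as follows.

- Those with $2^s<n^\eta$ contribute $O(n^{-1/2-\eta/2}\sqrt L)$.
- Those with $2^s\le\sqrt{nL}$ and $m_s<L^2$ contribute $O(L^4n^{-3/4})$.
- Each one with $2^s>\sqrt{nL}$ contributes at most $(\ell_i/n)^{3/2}\le(\ell_i/n)^{1+H}$.

Therefore
$$\mathsf c_n(\boldsymbol\ell)\le2\Sigma+2(k/n)^{1+H}+o(n^{-1/2}).\tag{6.1}$$

Suppose first that $\Sigma\le(k/n)^{1+H}$. Take (5.2) with $\tau=k/n$ and $\theta=\tau^H$ as the second model. In the first, add to each increment $j\le k$ an independent centered Gaussian jump of variance $\theta\int_{t_{j-1}}^{t_j}\chi(t/\tau)dt$. The laws of the data coincide, and (ii) follows from (6.1). From now on, assume $\Sigma>(k/n)^{1+H}$.

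(II) *The model with jumps.* We have $|\mathcal S|\le L$. For each $s\in\mathcal S$, reserve $N_s=\lfloor n/(2^sL)\rfloor$ intervals of length $\ell=2^s$, called slots, all slots being disjoint. Activate the slots independently, with probability $\epsilon=m_s/(2N_s)$. Then
$$N_s\ge\frac{\sqrt n}{2L^{3/2}},\qquad\frac\epsilon\ell\le Ln^{-1/2-\eta},\qquad\epsilon\le\frac12.\tag{6.2}$$
The $i$-th increment of an active slot receives an independent $N(0,\gamma_i/n)$ jump, where
$$\gamma_i=\gamma\chi(i/\ell),\qquad\gamma=a\sqrt{L/\ell}\le\tfrac12.$$
The constant $a\in(0,1/2]$ is fixed below. Let $\mathbf P$ be the resulting law of $z=(\sqrt n\Delta_jX)_j$ when $\sigma=1$.

By Chebyshev's inequality, the probability that some $s$ has more than $m_s$ active slots is at most $\sum_{s\in\mathcal S}2/m_s\le2/L$. On that event, set $J=0$. This is the first model. It satisfies $E_n\in\mathfrak E(\boldsymbol\ell)$, and its law is within $2/L$ of $\mathbf P$.

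(III) *The conditional variance.* Work under $\mathbf P$ in one slot, with its increments numbered $1,\dots,\ell$. The conditional probability that the slot is active, given the data before its $i$-th increment, is $\pi_i=F(\Lambda_i)$. Here
$$F(x)=\frac{\epsilon e^x}{1-\epsilon+\epsilon e^x},\qquad\Lambda_i=\frac12\sum_{1\le l<i}\Big\{\frac{\gamma_l}{1+\gamma_l}z_l^2-\log(1+\gamma_l)\Big\}.$$
We have $0\le F'(x)\le F(x)\le2\epsilon e^x$. Put $u_i=\gamma_i\pi_i$ for $0\le i\le\ell$, so that $u_0=u_\ell=0$.

Given the state of the slot, the summands of $\Lambda_i$ are independent. Their means are at most $\gamma^2$ in absolute value. After centering, each is a multiple of a centered $\chi^2_1$ variable, with coefficient at most $\gamma/2$. Note also that $d\gamma^2\le\gamma\sqrt{dL}$ for $d\le\ell$.

Apply (3.1) with $x=3L$. With probability at least $1-2/n$, for all slots and all $0\le i<i'\le\ell$,
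$$|\Lambda_{i'}-\Lambda_i|\le C_1\gamma(\sqrt{dL}+L),\qquad d=i'-i,$$
where $C_1$ is absolute. Since $L\le\ell$, this implies $|\Lambda_i|\le2C_1aL$. Choose $a=\min\{1/2,\eta/(8C_1)\}$. Then $e^{\Lambda_i}\le n^{\eta/4}$, and by (6.2),
$$|u_{i'}-u_i|\le2\epsilon n^{\eta/4}\Big(\frac{\gamma d}\ell+2C_1\gamma^2L\sqrt d\Big)\le C\frac\epsilon\ell n^{\eta/4}L^2\sqrt d\le CL^3n^{-3\eta/4}\sqrt{d/n}.$$
Similarly, $\pi_i\gamma_i^2\le2L^2n^{-1/2-3\eta/4}$.

Return to the global numbering $j=0,\dots,n$, with $\gamma_j=\pi_j=u_j=0$ outside the slots. The sequence $u$ vanishes at both ends of every slot. Hence, on the same event and for large $n$, every $j\in I_n$ satisfies
$$\pi_j\gamma_j^2\le n^{-(1+\eta)/2},\qquad|u_j-u_i|\le n^{-\eta/2}\sqrt{(j-i)/n}\quad(0\le i<j).\tag{6.3}$$

(IV) *The model without jumps.* Regard $\pi_j$ and $u_j$ as fixed functions of $z_1,\dots,z_{j-1}$. Let $\nu$ be the first $j$ at which (6.3) fails, with $\nu=\infty$ if there is none. Put $\bar u_j=u_{j\wedge(\nu-1)}$. Both $\bar u_j$ and $\{\nu\le j\}$ are determined by $z_1,\dots,z_{j-1}$.

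Construct $X=\int\sigma\,dw$ recursively. On $[t_{j-1},t_j]$, let $\sigma^2$ interpolate linearly between $1+\bar u_{j-1}$ and $1+\bar u_j$, these functions being evaluated at the past normalized increments of $X$ itself. Then $\sigma$ is adapted. By (6.3), $1\le\sigma^2\le1+n^{-\eta/2}$, and $\sigma^2$ is $1/2$-Hölder with constant $3n^{-\eta/2}$. Since $H\le1/2$, we have $\mathsf A\le2$. This is the second model. Let $\mathbf Q$ be its law of $z$.

(V) *Comparison of the laws.* The conditional densities of $z_j$ given the past, under $\mathbf P$ and $\mathbf Q$, are
$$p_j=(1-\pi_j)\phi_1+\pi_j\phi_{1+\gamma_j},\qquad q_j=\phi_{1+(\bar u_{j-1}+\bar u_j)/2}.$$
The map $v\mapsto\phi_v$ is twice continuously differentiable from $[1,3/2]$ into $L^2(dz/\phi_1)$. The expansions of $p_j$ and $\phi_{1+u_j}$ at $v=1$ agree to first order, and $u_j^2\le\pi_j\gamma_j^2$. Also $q_j\ge\phi_1/2$. Thus, on $\{j<\nu\}$,
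$$\int\frac{(p_j-q_j)^2}{q_j}\le C\big(\pi_j\gamma_j^2+|u_j-u_{j-1}|\big)^2\le Cn^{-1-\eta}.$$

Let $\mathbf P'$ be the law that uses $p_j$ for $j<\nu$ and $q_j$ for $j\ge\nu$. It agrees with $\mathbf P$ on $\{\nu=\infty\}$, so it is within $2/n$ of $\mathbf P$. By the chain rule, the Kullback–Leibler divergence of $\mathbf P'$ from $\mathbf Q$ is at most $Cn^{-\eta}$. Pinsker's inequality proves (iii).

(VI) *The integrated volatility.* In the second model, on $\{\nu=\infty\}$,
$$\Theta=1+U,\qquad U=\frac1n\sum_ju_j.$$
Under $\mathbf P$, in each slot, $\mathbb E\pi_i=\epsilon$ and $\sum_i\gamma_i=\gamma\ell/4$. Hence $\mathbb EU=a\Sigma/8$. Using $\int\phi_{1+\gamma}^2/\phi_1=(1-\gamma^2)^{-1/2}$, we also have
$$\mathbb E\pi_i^2=\epsilon\,\mathbb E[\pi_i\,|\,\text{active}]\le2\epsilon^2\prod_l(1-\gamma_l^2)^{-1/2}\le2\epsilon^2e^{\ell\gamma^2}\le2\epsilon^2n^{1/4}.$$
So the second moment of the contribution of a slot to $U$ is at most $2n^{1/4}$ times its squared mean. The slots are independent, and (6.2) gives
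$$\operatorname{Var}U\le4L^{3/2}n^{-1/4}(\mathbb EU)^2.$$
Therefore $\mathbf P[\nu=\infty,\ U\ge a\Sigma/16]\to1$. By (V), the same holds under $\mathbf Q$. With (6.1), this proves (ii). ∎

Call a sequence of estimators $T_n$ **efficient** on a class of models if $\sqrt n(T_n-\widetilde{\mathbf V}_n)\to0$ in probability, uniformly over the class.

**Theorem 6.2.** *Suppose that* [E] *holds, and let $A>0$.*

*(i) With constants depending only on $\eta$,*
$$\mathcal R_n(A,\mathfrak E(\boldsymbol\ell))\asymp A\bigg\{\frac1{\sqrt n}+\frac{\sqrt{\log n}}n\sum_i\sqrt{\ell_i}+\Big(\frac1n\sum_i\ell_i\Big)^{1+H}\bigg\}.$$

*(ii) An efficient estimator on $\mathcal M_n(A,\mathfrak E(\boldsymbol\ell))$ exists if and only if*
$$\sum_i\sqrt{\ell_i}=o\Big(\sqrt{n/\log n}\Big)\quad\text{and}\quad\sum_i\ell_i=o\big(n^{(1+2H)/(2+2H)}\big).\tag{6.4}$$

*The MWRV with $\lambda=C_0A$ attains the rate in (i) and is efficient under (6.4). Both assertions remain true if $J$ is required to be independent of $(b,\sigma,w)$.*

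*Proof.* Since $mL/n=o(n^{-1/2})$, the expression in braces is of the order of $n^{-1/2}+\mathsf c_n(\boldsymbol\ell)$. Assertion (i) follows from (4.3), (5.1) and Lemmas 5.1 and 6.1.

Condition (6.4) says that $\sqrt n\,\mathsf c_n(\boldsymbol\ell)\to0$, so its sufficiency follows from (4.2).

Suppose that (6.4) fails and that $T_n$ is efficient. By scaling, let $A=2$, and take the models of Lemma 6.1. Along a subsequence, there is $c'\in(0,1]$ such that $\sqrt n(\Theta-1)\ge c'$ with probability tending to one in the second model. In both models, $\sqrt n(\widetilde{\mathbf V}_n-\Theta)$ has mean zero and bounded variance.

Let $h_K$ be the truncation at $\pm K$. It is monotone and satisfies $|h_K(x)-x|\le x^2/K$. So $\mathbb E\,h_K(\sqrt n(T_n-1))$ is at most $C/K+o(1)$ in the first model, and at least $c'-C/K-o(1)$ in the second. For large $K$, this contradicts Lemma 6.1 (iii).

In every model used for these lower bounds, $J$ is independent of $(b,\sigma,w)$. ∎

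## 7 Concluding remarks

When the jump sizes are unrestricted, the difficulty of estimating the integrated volatility is measured by the content of the set of jump times. By Theorem 5.4, the exponent $1/2$ in the condition of Inatsugu and Yoshida [15] cannot be improved if only the number of jumps is known. It can be exceeded when the jumps cluster, and repeated Winsorization achieves this without any knowledge of the clusters.

Unlike the moving threshold estimator of [15], the MWRV needs some smoothness of $\sigma$. This cannot be avoided. By step (I) of the proof of Lemma 6.1, a run of Gaussian jumps produces the same data as a temporary rise of the volatility.

Several questions remain. Outside Condition [E], our upper and lower bounds differ by a power of $\log n$. The constants have not been optimized, and we have not studied the finite-sample performance of the filter. Since Lemma 3.2 requires only the regularity of block means, it may also be useful for noisy or nonsynchronous observations.
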